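# Error bounds and coupling matching for Wigner surmises of mixed random matrix ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well small matrices reproduce the bulk spacing distribution in the six additive transitions from Poisson, GOE or GUE statistics to a Gaussian ensemble of larger Dyson index (self-dual if the GSE is involved). We take $2k$ consecutive levels of the unperturbed bulk process, add a Gaussian matrix, and record the central spacing. With a suitably matched coupling, this surmise has Wasserstein error $O(k^{-1/6})$ uniformly over the whole transition. At fixed coupling its leading error is a dilation together with an explicit shift of the coupling, and correcting for both leaves $O(k^{-4/3})$. For the transitions from Poisson, $k=1$ is the surmise studied by Schierenberg, Bruckmann and Wettig. We prove that its density becomes uniformly exact at weak coupling and find its leading error on smooth observables. For Poisson to GUE we compute the first strong-coupling correction to the gap probability, which the linearly matched surmise misses.

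## I. INTRODUCTION

The distribution $P(s)$ of distances between adjacent levels is a basic test of spectral statistics. It is exponential for uncorrelated levels. For the Gaussian orthogonal, unitary and symplectic ensembles (GOE, GUE, GSE), with Dyson index $\beta=1,2,4$, it is the Gaudin–Mehta law [2], which in practice is often replaced by Wigner's two-level formula. Systems with partly broken integrability or symmetry lie between these cases. They are commonly modeled by

$$H=A+\alpha G,\tag{1.1}$$

where $A$ is the unperturbed matrix and $G$ is Gaussian.

Schierenberg, Bruckmann and Wettig [1], building on [3], extended the two-level approximation to such mixtures. Their main result is numerical: the small-matrix formulas fit the spacings of large matrices closely. They argued perturbatively that the small-matrix coupling should be proportional to $\alpha$ times the local level density. For strong perturbations of a Poisson spectrum their fits gave smaller couplings, which they tentatively attributed to squeezing by the other levels.

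For GOE to GUE the large-$N$ law is a Fredholm determinant [4]. Nishigaki [5] used it to test the surmise numerically, and the universality of this crossover is studied in [6]. For Poisson to GUE the two-point function is known [7]. Weak coupling has been treated perturbatively [8], and recent studies of the transitions from Poisson include [9]. On the rigorous side, Tsai [10] found that the spacings of Dyson's Brownian motion obey a comparison principle and constructed the infinite system from it. Assiotis and Li [11] extended his convergence results. Relaxation to the pure ensemble at large coupling is known in great generality [12]. To our knowledge, none of these works bounds the error of a surmise.

Here we prove such bounds and determine corrections to the matching rule. Tsai's comparison principle is our starting point. The existence of the large-$N$ limit is close to his work, and what is new is the quantitative comparison with small matrices.

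Section II treats surmises of arbitrary size for all six transitions. Section III examines the smallest surmise at weak and strong coupling, and Sec. IV is a summary. The proofs are given in the appendices.

## II. SURMISES OF ARBITRARY SIZE

### A. Preliminaries

Let $G=G_N$ be an $N\times N$ real, complex or quaternion self-adjoint matrix ($\beta=1,2,4$) with density proportional to $e^{-\operatorname{tr}G^2/2}$. This is the normalization of [1]. Kramers pairs count as one level.

The matrix $A$ is independent of $G$ and has index $\beta_0<\beta$. For $\beta_0=1,2$ it is a GOE or GUE matrix, embedded through $\mathbb R\subset\mathbb C\subset\mathbb H$. For $\beta_0=0$ it is diagonal with i.i.d. entries.

Fix $0<q<1$. Let $\theta$ be the $q$-quantile of the semicircle law of $A$, or of the law of its diagonal entries, and let $\rho$ be the level density there. For $\beta_0=0$ we assume that the density of the entries is continuous and positive at $\theta$. We hold

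$$\Lambda=\rho\alpha\tag{2.1}$$

fixed. Consider a window of $M$ consecutive spacings centered at the label $\lfloor qN\rfloor$, with $\sqrt N\ll M\ll N$, and let $\iota$ be a uniformly chosen label in it.

We use three standard facts about the unperturbed spectra, which also hold for the GSE [2,13,14].

- **(U1)** Seen from $\iota$, the spacings of $\rho A$ converge in finite-dimensional distributions to a stationary positive sequence $(g_i)_{i\in\mathbb Z}$ of mean one. The $g_i$ are independent exponentials for $\beta_0=0$ and the spacings of the sine process otherwise.
- **(U2)** For $\rho A$, the ends of the window lie within $o(M)$ of $\rho\theta\mp M/2$, in probability.
- **(U3)** $\|g_1+\dots+g_r-r\|_p\le C_p\sqrt r$ for every $p<\infty$.

For the sine processes, (U3) follows from the analogous bound on the number $n(s)$ of points in an interval of length $s$, through the identity $\mathbb E(s-g_1-\dots-g_r)_+=\mathbb E(n(s)-r)_+$.

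Now let $a_{i+1}-a_i=g_i$, and let $S_k(\lambda)$ be the central spacing of

$$\operatorname{diag}(a_{1-k},\dots,a_k)+\lambda G_{2k}.\tag{2.2}$$

Put $m_k=\mathbb ES_k$. The *$k$th surmise* is the law $\mu^k_\lambda$ of $S_k/m_k$, with density $P^k_\lambda$.

For $\beta_0=0$, $P^1_\lambda$ is exactly the function $P_{0\to\beta}(s;\lambda)$ of [1]. For $\beta_0=1,2$, the first surmise differs from that of [1] in using the exact unperturbed spacing law instead of Wigner's. In our units the matching rule of [1] reads $\lambda=\Lambda$.

We measure errors by the Wasserstein distance $d$, the largest difference between the expectations of a 1-Lipschitz function.

### B. Convergence at all couplings

**Theorem 1.** *For each of the six transitions the following hold.*

*(a) As $N\to\infty$, the law of the spacing of $\rho H$ at the label $\iota$ converges to a law $\mu_\Lambda$ of mean one that depends only on $\beta_0,\beta,\Lambda$. On a common probability space, $S_1(\Lambda)\ge S_2(\Lambda)\ge\cdots$ decreases to a variable $S$ with this law, and*

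$$d(\mu^k_\Lambda,\mu_\Lambda)\le2(m_k-1)\le8\Lambda\sqrt{\beta/k}.\tag{2.3}$$

*(b) For $\Lambda>0$, $\mu_\Lambda$ has a continuous density $P_\Lambda$, and $P^k_\Lambda\to P_\Lambda$ uniformly as $k\to\infty$.*

*(c) There is an absolute constant $C$ such that, for all $k\ge1$ and all $\Lambda>0$,*

$$d(\mu^k_\lambda,\mu_\Lambda)\le Ck^{-1/6}\quad\text{with }\lambda=\min(\Lambda,k^{1/3}).\tag{2.4}$$

The proof is in Apps. B and C. The monotonicity in (a) is a precise form of the squeezing suggested in [1]: each added pair of levels can only shorten the central spacing. For $\beta_0=0$ and $k=1$, the first bound in Eq. (2.3) is computable from [1], where $m_1$ is denoted by $2\lambda D(\lambda)$.

### C. Matching of the couplings at finite size

**Theorem 2.** *For each of the six transitions and fixed $\lambda,\Lambda>0$, as $k\to\infty$,*

$$m_k(\lambda)=1+\frac{\beta\lambda^2}{k}+O(k^{-4/3}),\tag{2.5}$$

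$$d(\mu^k_{\lambda_k},\mu_\Lambda)=O(k^{-4/3})\quad\text{with }\lambda_k^2=\Lambda^2\Big(1+\frac{\beta\Lambda^2}{k}\Big).\tag{2.6}$$

*Without this correction, $\liminf_k k\,d(\mu^k_\Lambda,\mu_\Lambda)>0$ for a set of $\Lambda$ of positive Lebesgue measure.*

The proof is in App. D. To leading order the omitted levels exert a linear force, which amounts to a dilation and a change of the coupling. A related effect of particles at infinity appears in [11] for $\beta=2$. Normalizing the mean removes the dilation, and fitting $\lambda$ removes the change of coupling. The procedure used in [1] therefore eliminates the entire error of order $1/k$.

## III. THE SMALLEST SURMISE FOR TRANSITIONS FROM POISSON

### A. Weak coupling

**Theorem 3.** *Let $\beta_0=0$ and $\beta\in\{1,2,4\}$. As $\lambda\to0$,*

$$\sup_s|P_\lambda(s)-P^1_\lambda(s)|\to0.\tag{3.1}$$

*For every $F$ with bounded first and second derivatives,*

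$$\int F\,(P_\lambda-P^1_\lambda)\,ds=\beta\lambda^2\ln\frac1\lambda\left[\int_0^\infty F'(s)(s-1)e^{-s}ds+o(1)\right].\tag{3.2}$$

The proof is in App. E. Neither density in Eq. (3.1) converges uniformly to $e^{-s}$, since both vanish at $s=0$. The surmise thus captures the boundary layer $s\sim\lambda$. In particular, the Gibbs-like overshoots of 17.5%, 28.5% and 43.5% computed in [1] for small matrices also occur for large ones.

### B. Strong coupling

Let $E_\Lambda(s)=\int(r-s)_+\,\mu_\Lambda(dr)$ be the gap probability, and define $E^1_\lambda$ from $\mu^1_\lambda$ in the same way. Let $E_\infty$ be the sine-kernel determinant, $P_\infty=E_\infty''$, and $E^1_\infty$ the gap probability of Wigner's GUE surmise.

**Theorem 4.** *For Poisson to GUE and fixed $s,\varepsilon>0$, as $\Lambda,\lambda\to\infty$,*

$$E_\Lambda(s)=E_\infty(s)+\frac{s^2P_\infty(s)}{4\pi^2\Lambda^2}+O(\Lambda^{-3+\varepsilon}),\tag{3.3}$$

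$$E^1_\lambda(s)=E^1_\infty(s)+O(\lambda^{-4}).\tag{3.4}$$

The proof is in App. F. The correction in Eq. (3.3) comes from surviving fluctuations of the local density, whose variance is $1/(2\pi^2\Lambda^2)$ to leading order.

Suppose that $\lambda$ is chosen so that, at a point with $P_\infty(s)>0$, the surmise deviates from its pure limit as much as the large matrix does from its own. Then $\lambda=O(\sqrt\Lambda)$. In this sense linear matching fails at strong coupling, in the direction seen in the fits of [1].

## IV. SUMMARY

For all six transitions, the surmises of increasing size converge to the large-$N$ spacing law, with an error bound that is uniform in the coupling. Their leading error at fixed coupling is removed by the matching rule (2.6). The two-level surmise for the transitions from Poisson is asymptotically exact at weak coupling. For Poisson to GUE, with linear matching, it approaches its pure limit too quickly.

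We have not proved a small numerical bound for $k=1$ at intermediate coupling, and we do not claim that the exponents $1/6$ and $4/3$ are optimal.

## Appendix A: Comparison of spacings

A *block* is a finite interval $I$ of labels. The eigenvalues of $\operatorname{diag}(a_i)_{i\in I}+\sqrt u\,G$ have the law of the solution at time $u$ of

$$dx_i=dB_i+\frac\beta2\sum_{j\in I\setminus\{i\}}\frac{du}{x_i-x_j},\qquad x_i(0)=a_i.\tag{A1}$$

This equation has a unique strong solution, without collisions for $u>0$, even if initial points coincide [13, Sec. 4.3]. All blocks are driven by the same Brownian motions, independent of the initial data. The spacings $y_i=x_{i+1}-x_i$ obey

$$dy_i=dB_{i+1}-dB_i+\Big[\frac\beta{y_i}-\frac\beta2\sum_{j\ne i,i+1}\frac{y_i}{(x_j-x_i)(x_j-x_{i+1})}\Big]du.\tag{A2}$$

The length $x_r-x_0$ of the block $\{0,\dots,r\}$ has drift

$$\frac\beta2\sum_{j=1}^r\Big[\frac1{x_j-x_0}+\frac1{x_r-x_{r-j}}\Big].\tag{A3}$$

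In the next lemma, (a) is Tsai's principle [10], (b) is essentially [13, Lemma 4.3.6], and (c) follows an argument of Crandall and Tartar [15].

**Lemma 1.** *(a) Let $y$ solve Eq. (A2), and let a positive $y'$ solve it with additional nonpositive drifts. If $y'\le y$ initially, then $y'\le y$ at all times. In particular, enlarging a block decreases its spacings.*

*(b) For two solutions of Eq. (A1), $\max_i(x_i-x_i')$ is nonincreasing.*

*(c) For two solutions of Eq. (A2), $\sum_i|y_i-y_i'|$ is nonincreasing.*

*Proof.* (a) The noise cancels in $y-y'$. The drift of $y_i$ is locally Lipschitz and nondecreasing in every other spacing. The comparison theorem for cooperative differential equations therefore applies path by path.

(b) At a maximizing index, $x_i-x_j\ge x_i'-x_j'$ for all $j$, and the two sides have the same sign. Hence the derivative of $x_i-x_i'$ is nonpositive.

(c) At any time, start two further solutions from $\max(y,y')$ and $\min(y,y')$. By (a) they enclose $y$ and $y'$. By Eq. (A3), the difference of their lengths cannot grow. ∎

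Compare a block of $r$ spacings with the solution started at zero, using (b) in both directions. This gives

$$\text{length}(u)\le\text{length}(0)+R_r(u),\tag{A4}$$

where $R_r$ is distributed as the spectral width of a matrix Brownian motion of size $r+1$. The Sudakov–Fernique inequality bounds the mean largest eigenvalue of $G_n$ by $\sqrt{2\beta n}$, so $\mathbb ER_r(u)\le4\sqrt{\beta ru}$. Gaussian concentration and Doob's inequality give $\|\sup_{u\le t}R_r(u)\|_p\le C_p\sqrt{rt}$.

From now on $y_i^{(k)}$ refers to the block $I_k=\{1-k,\dots,k\}$. Without a superscript, $y_i$ denotes the decreasing limit as the block grows to $\mathbb Z$, unless a finite system is specified. Thus $S_k(\lambda)=y_0^{(k)}(\lambda^2)$. We define $\mu_\lambda$ as the law of $S=y_0(\lambda^2)$, and put $z_{\pm r}=y_{\pm1}+\dots+y_{\pm r}$.

**Lemma 2.** *Let $g$ be any stationary positive sequence of initial spacings with finite mean. Then $y(u)$ is stationary, $\mathbb Ey_0(u)=\mathbb Eg_0$, and $\mathbb Ey_0^{(k)}(u)\le\mathbb Eg_0+4\sqrt{\beta u/k}$. For two such sequences that are jointly stationary, $\mathbb E|y_0(u)-y_0'(u)|$ is nonincreasing.*

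*Proof.* Stationarity is clear. The block $\{0,\dots,k\}$ lies inside the translate of $I_k$ centered at any of its spacings. Hence

$$k\,\mathbb Ey_0^{(k)}\le\mathbb E\,\text{length of }\{0,\dots,k\},\tag{A5}$$

and Eq. (A4) gives the upper bound.

Conversely, a block of $n$ spacings has mean length at least $n\mathbb Eg_0$, by Eq. (A3). All but $2k$ of its spacings have mean at most $\mathbb Ey_0^{(k)}$, and the others have mean at most $\mathbb Ey_0^{(1)}$. Letting $n\to\infty$ and then $k\to\infty$ gives $\mathbb Ey_0=\mathbb Eg_0$.

It follows from Eq. (A4) that the spacings $y_i^I$ of a block of $n$ spacings satisfy

$$\frac1n\sum_i\mathbb E|y_i^I-y_i|\le4\sqrt{\beta u/n}.\tag{A6}$$

Divide Lemma 1(c) by $n$ and let $n\to\infty$ to obtain the last claim. ∎

By scaling, $\mu_{c\lambda}$ is the law of $c\,y_0(\lambda^2)$ for initial spacings $g/c$. Lemma 2 therefore implies

$$d(\mu_\lambda,\mu_{\lambda'})\le2|1-\lambda/\lambda'|.\tag{A7}$$

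## Appendix B: The large-$N$ limit and the uniform bound

### 1. Proof of Theorem 1(a)

Let $x_i$ be the eigenvalues of $\rho H=\rho A+\Lambda G$. By Lemma 1(a), $x_{\iota+r}-x_\iota$ is dominated by the same distance in an isolated block of fixed size around $\iota$. By (U1), the law of the latter converges. Letting the block grow, we find:

$$\text{every subsequential limit of }x_{\iota+r}-x_\iota\text{ is stochastically at most }z_r(\Lambda^2).\tag{B1}$$

Condition on the event that the unperturbed window has length at most $2M$, whose probability tends to one. By (U2), the unperturbed spacing at $\iota$ then has mean tending to one. By (U1) it is thus uniformly integrable, and by Eq. (A4) so is $x_{\iota+1}-x_\iota$.

Weyl's inequality shows that the ends of the window move by at most $\Lambda\|G\|$, whose mean is $O(\sqrt N)=o(M)$. So every subsequential limit of $x_{\iota+1}-x_\iota$ has mean one. It is dominated by $S$, which also has mean one, and hence has law $\mu_\Lambda$.

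Finally, $\mathbb E|S_k-S|=\mathbb E|S_k-S_k/m_k|=m_k-1$. Lemma 2 now gives Eq. (2.3). ∎

### 2. Proof of Theorem 1(c)

Let $g'$ be the spacing sequence of the sine process of index $\beta$, independent of $g$. The preceding proof also applies when $\beta_0=\beta$. In that case $\rho H$ has the law of $\rho A$ dilated by $1+o(1)$. Thus $y_0'(u)$ has the Gaudin–Mehta law $\mu_\infty$ for every $u$.

Cut $\mathbb Z$ into runs of $n$ spacings, with a uniformly random offset. Rescale each run of $g$ and of $g'$ to total length $n$, and call the results $\hat g,\hat g'$. By (U3) and Lemma 2, at all times

$$\mathbb E|\hat y_0-y_0|+\mathbb E|\hat y_0'-y_0'|\le Cn^{-1/2}.\tag{B2}$$

Choose initial positions with $\hat a_i=\hat a_i'=i$ at the cuts. Then (U3) gives $\mathbb E(\hat a_i-\hat a_i')^2\le Cn$ for all $i$.

We use the coupling of Bourgade, Erdős, Yau and Yin [12]. In a finite block, the differences $w_i=\hat x_i-\hat x_i'$ satisfy

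$$\frac d{du}\sum_iw_i^2=-\beta\sum_{i<j}\frac{(w_i-w_j)^2}{(\hat x_i-\hat x_j)(\hat x_i'-\hat x_j')}\le-\beta\sum_i\delta_i^2 .$$

Here $\delta_i=(1-\hat y_i/\hat y_i')_+$, which we set to zero if $\hat y_i'=0$. It is a bounded, lower semicontinuous function of the two spacings. Divide by the block size and use Eq. (A6). In the infinite system we obtain $\int_0^t\mathbb E\delta_0^2\,du\le Cn$.

Choose $u\le t$ with $\mathbb E\delta_0^2\le Cn/t$. Since the two means agree, at that time

$$\mathbb E|\hat y_0-\hat y_0'|=2\,\mathbb E[\hat y_0'\delta_0]\le2\|y_0'\|_2\|\delta_0\|_2+Cn^{-1/2}.$$

By Lemma 2 this bound persists up to time $t$. Taking $t=\Lambda^2\ge1$ and $n=\lceil\Lambda\rceil$, and using Eq. (B2), we get

$$d(\mu_\Lambda,\mu_\infty)\le C\Lambda^{-1/2}.\tag{B3}$$

If $\Lambda\le k^{1/3}$, Eq. (2.4) follows from Eq. (2.3). Otherwise apply Eq. (2.3) at $k^{1/3}$, and Eq. (B3) at $k^{1/3}$ and at $\Lambda$. ∎

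## Appendix C: Small spacings and densities

### 1. Clusters of levels

**Lemma 3.** *For all $u,\epsilon>0$ and $r\ge16$, $\mathbb P(z_r(u)<\epsilon r)\le(C\epsilon)^{r/8}$. For $\beta_0=0$ the bound $(C\epsilon)^r$ holds for all $r\ge1$.*

*Proof.* Consider $X=\rho A+\sqrt u\,G$ with $q=1/2$. For $\beta_0=0$, take the diagonal of $\rho A$ uniform on $[-N/2,N/2]$. Let $n_J$ be the number of levels in an interval $J$, and let $\sigma_j$ be the spectral measure of the $j$th basis vector, so that $n_J=\sum_j\sigma_j(J)$. In all three classes, Schur's formula reads

$$\int\frac{\sigma_j(dx)}{x-z}=\Big(X_{jj}-z-\sum_l\frac{|v_l^*h_j|^2}{x_l'-z}\Big)^{-1}.\tag{C1}$$

Here $(x_l',v_l)$ are the eigenpairs of the $j$th minor and $h_j$ is the removed column. By interlacing, the minor has at least $n_J-1$ levels in $J$.

For $\beta_0=0$ we follow Combes, Germinet and Klein [16]. Equation (C1) gives $\int\sigma_j(J)\,dX_{jj}=|J|$. Write

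$$\binom{n_J}{r+1}=\frac1{r+1}\sum_j\sigma_j(J)\binom{n_J-1}r,$$

bound the last factor using the minor, and average over $X_{jj}$. Induction gives

$$\mathbb E(n_J-r)_+\le\mathbb E\binom{n_J}{r+1}\le\frac{|J|^{r+1}}{(r+1)!}.\tag{C2}$$

For $\beta_0=1,2$ we follow Erdős, Schlein and Yau [17]. Take $z$ at height $|J|$ above the midpoint of $J$. On the event $n_J>r$, Eq. (C1) yields

$$n_J\le4|J|^2\sum_j|\Pi_jh_j|^{-2},$$

where $\Pi_j$ is a projection of rank $r$ determined by the minor.

On $\mathbb R^N$ the quadratic form $|\Pi_jv|^2$ has trace $r$, norm at most one and rank at most $4r$. It therefore has at least $r/2$ eigenvalues of size at least $1/8$. The column $h_j$ contains an independent real Gaussian summand whose entries have variance at least $cN$. By Anderson's inequality, $|\Pi_jh_j|^2$ stochastically dominates $cN\chi^2_{\lceil r/2\rceil}$.

For $r\ge8$ its reciprocal thus has $L^{r/8}$ norm at most $C/(Nr)$. The inequalities of Minkowski and Markov give

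$$\mathbb P(n_J>r)\le(C|J|/r)^{r/4}.\tag{C3}$$

Now put $\eta=\epsilon r$. Any $r+1$ consecutive levels of span less than $\eta$ lie in some interval $J=[l\eta,(l+2)\eta]$, and each $J$ contains at most $(n_J-r)_+$ such groups. By (U2) and Weyl's inequality, a fixed family of at most $2M/\eta$ intervals suffices for the window, with probability tending to one. Statement (B1) gives

$$\mathbb P(z_r<\eta)\le\frac2\eta\limsup_N\sup_J\mathbb E(n_J-r)_+.$$

Inserting Eq. (C2), or summing Eq. (C3), proves the claims for small $\epsilon$. For the other $\epsilon$ they are trivial after enlarging $C$. ∎

### 2. Level repulsion

**Lemma 4.** *$\|1/y_0(u)\|_{3/2}\le C(1+u^{-1/2})$. For $\beta_0=0$ and $u\le1$, $\|1/y_0(u)\|_{3/2}\le Cu^{-1/6}$.*

*Proof.* Given the initial points, the levels of a block have density proportional to

$$\prod_{i<j}|x_i-x_j|^\beta\, e^{-|x|^2/2u}\,\Psi(x),\qquad\Psi(x)=\int e^{\operatorname{Re\,tr}[U\operatorname{diag}(x)U^*\operatorname{diag}(a)]/u}\,dU .$$

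The function $\Psi$ is convex and symmetric.

Fix $r\le15$. For $0\le i\le r$ write $x_i=\bar x+\ell e_i$, with $\sum e_i=0$ and $\ell=x_r-x_0$. Condition on everything except $\ell$. Its density is proportional to $\ell^\gamma w(\ell)\Psi$, where $\gamma=\beta r(r+1)/2+r-1\ge1$ and

$$w(\ell)=e^{-\ell^2|e|^2/2u}\prod_{j\notin[0,r]}\prod_{i=0}^r\Big|1+\frac{\ell e_i}{\bar x-x_j}\Big|^\beta .$$

Averaging over permutations of $e$ shows that $\Psi$ is minimal at $\ell=0$. By convexity it is nondecreasing in $\ell$.

Put $L^{-2}=\sum_{j\notin[0,r]}(\bar x-x_j)^{-2}$ and $R=\min(L/2,\sqrt u)$. All values $\ell<R$ are allowed, and $c\le w\le1$ there because $\sum e_i=0$. Chebyshev's association inequality now bounds the conditional mean of $\ell^{-3/2}$, given $\ell<R$, by $CR^{-3/2}$. Hence

$$\mathbb E\ell^{-3/2}\le C\,\mathbb EL^{-3/2}+C\,\mathbb E\max(\ell,\sqrt u)^{-3/2}.$$

We have $L^{-3/2}\le\sum_j|\bar x-x_j|^{-3/2}$. Also $x_j-\bar x\ge(x_j-x_0)/16$ for $j>r$, and likewise on the left. Distances in a block exceed those in the infinite system, so monotone convergence gives

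$$\mathbb Ez_r^{-3/2}\le C\sum_{j>r}\mathbb Ez_j^{-3/2}+C\,\mathbb E\max(y_0,\sqrt u)^{-3/2}.$$

Lemma 3 bounds the sum over $j\ge16$. The last expectation is at most $u^{-3/4}$. For $\beta_0=0$ it is at most $Cu^{-1/4}$, by Lemma 3 with $r=1$. Downward induction from $r=15$ completes the proof. ∎

### 3. Regularity of the densities

Let $\bar y_i\ge y_i$ be the spacing of the isolated pair $\{i,i+1\}$. In every block $I_k$, the sum in Eq. (A2) for $i=0$ is bounded by $\sum_{j\ne0}\min(1/z_j,\bar y_0/z_j^2)$. By Lemma 3 and Hölder's inequality, the terms with $|j|\ge64$ have $L^{3/2}$ norm $O(j^{-2})$ on bounded time intervals. Lemma 4 covers the others. Dominated convergence gives

$$y_0(t)=g_0+\sqrt2W_t+\int_0^t\Big(\frac\beta{y_0}-b\Big)du,\qquad b=\frac\beta2\sum_{j\ne0}\frac{y_0}{z_j(y_0+z_j)},\tag{C4}$$

where $W=(B_1-B_0)/\sqrt2$. For $\beta_0=0$ and $u\le1$, Lemma 3 with $r=2$ also gives

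$$b\le\frac\beta2\Big(\frac1{y_1}+\frac1{y_{-1}}\Big)+b',\qquad\|b'\|_{3/2}\le C.\tag{C5}$$

**Lemma 5.** *Let $X_u=X_0+\sqrt2W_u+\int_0^uv_r\,dr$ for $u\le t\le1$, with $v$ adapted and $\|v_u\|_{3/2}\le C_0u^{-1/6}$. Put $\gamma=0$ if $X_0$ has a density bounded by one, and $\gamma=1/2$ otherwise. Then $X_t$ has a density $f\le Ct^{-\gamma}$ with*

$$|f(s)-f(s')|\le Ct^{-\gamma}\big(|s-s'|/\sqrt t\big)^{1/6},$$

*where $C$ depends only on $C_0$.*

*Proof.* We use a standard Duhamel argument. Let $\varphi_\tau$ be the Gaussian density of variance $2\tau$, and let $F=\mathbf 1_J/|J|$. Itô's formula gives

$$\mathbb EF(X_u)=\mathbb E(\varphi_u*F)(X_0)+\int_0^u\mathbb E[v_r\,(\varphi_{u-r}'*F)(X_r)]\,dr.\tag{C6}$$

Let $K<\infty$ be the supremum of $u^\gamma\mathbb EF(X_u)$ over $u\le t$ and over translates of $J$. By Jensen's inequality,

$$\|(\varphi_\tau'*F)(X_r)\|_3\le(Kr^{-\gamma})^{1/3}\|\varphi_\tau'\|_{L^3}=C(Kr^{-\gamma})^{1/3}\tau^{-5/6}.$$

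Hölder's inequality in Eq. (C6) gives $K\le1+CK^{1/3}$. So $K\le C$, independently of $|J|$.

Now apply Eq. (C6) to $F(\cdot+h)-F$. The first term is at most $Ct^{-\gamma}\min(1,|h|/\sqrt t)$. For the second, use

$$\|\varphi_\tau'(\cdot+h)-\varphi_\tau'\|_{L^3}\le C\tau^{-5/6}(|h|/\sqrt\tau)^{1/6}$$

and integrate over $r$. Letting $|J|\to0$ proves the lemma. ∎

To prove Theorem 1(b), apply Lemma 5 to $y_0^{(k)}$ and $y_0$ on the final time interval of length $\min(1,\Lambda^2/2)$. Their densities are uniformly bounded and uniformly Hölder continuous. Since $m_k\to1$, convergence in law implies uniform convergence of the normalized densities. ∎

## Appendix D: Effect of the omitted levels

We prove Theorem 2. Put $t=\lambda^2$. Constants are uniform for $t$ in compact subsets of $(0,\infty)$.

### 1. Upper bound on the mean

Let $h_r(u)=\mathbb Ez_r^{-1}$ and $\epsilon_r(u)=\mathbb E[z_r^{-1};z_r<cr]$, with $c$ small. By Lemmas 3 and 4, $\epsilon_r\le C2^{-r}$ for $r\ge16$, and

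$$\sum_rr\epsilon_r\le C(1+u^{-1/2}).$$

By Lemma 2, Eq. (A4) and (U3), $\mathbb E|z_r-r|=2\mathbb E(z_r-r)_+\le C\sqrt r$. Hence $h_r=1/r+O(r^{-3/2})$ for $r\ge16$. Equations (A3) and (A5) now give, at all times up to $t$,

$$\mathbb E(y_i^{(k)}-y_i)\le m_{k-|i|}-1\le\frac{C\ln(k+1)}{k-|i|}.\tag{D1}$$

Let $\ell\sim k^{2/3}$ be an integer, and choose weights $\omega_i\propto(1-i^2/\ell^2)_+^2$ with sum one. Put $\phi_i=\omega_{i-1}-\omega_i$, so that

$$\sum_i|\phi_{i+r}-\phi_i|\le C\min(r,\ell)/\ell^2 .$$

Summation by parts in Eq. (A1) gives

$$\sum_i\omega_i\mathbb Ey_i^{(k)}(t)=1+\frac\beta2\int_0^t\sum_{i<j\in I_k}(\phi_j-\phi_i)(h_{j-i}-e_{ij})\,du,\tag{D2}$$

where $e_{ij}=h_{j-i}-\mathbb E(x_j^{(k)}-x_i^{(k)})^{-1}\ge0$.

The terms containing $h$ telescope to

$$\sum_i\omega_i(h_{k+i}+h_{k-i})=\frac2k+O(k^{-3/2}).$$

Consider a pair with $j-i=r$ and an endpoint in the support of $\phi$. By Eq. (D1),

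$$e_{ij}\le\frac C{r^2}\sum_{l=i}^{j-1}\mathbb E(y_l^{(k)}-y_l)+\epsilon_r\le\frac{C\ln^2k}{kr}+\epsilon_r .$$

To check the last step, treat $r\le k/2$ and $r>k/2$ separately. The terms containing $e$ therefore contribute at most

$$\frac{C\ln^3k}{k\ell}+\frac C{\ell^2}=O(k^{-4/3}).$$

By Lemma 1(a), the left side of Eq. (D2) is at least $m_{k+\ell}$. Since $1/k-1/(k+\ell)=O(k^{-4/3})$, we conclude that

$$m_k\le1+\beta t/k+O(k^{-4/3}).\tag{D3}$$

### 2. Comparison with a dilated system

Put $K=k^3$, $\kappa=(\beta/k)(1-k^{-1/3})$ and $\tau(u)=(1-e^{-2\kappa u})/2\kappa$. Let $x'$ solve Eq. (A1) on $I_K$ with Brownian motions $B'$, and set

$$\tilde x(u)=e^{\kappa u}x'(\tau(u)).$$

Then $\tilde x$ solves Eq. (A1) with the additional drift $\kappa\tilde x_i$, driven by the Brownian motions $B_i(u)=\int_0^ue^{\kappa r}dB_i'(\tau(r))$. Drive the isolated block $I_k$ by these $B_i$, from the same initial points.

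Let $\Omega$ be the event that

$$\tilde x_l-\tilde x_{1-l}\le2l(1+k^{-1/3}/4)\quad\text{for all }k<l\le K,\ u\le t.$$

By Eq. (A4), (U3) and Markov's inequality with large $p$, $\mathbb P(\Omega^c)=O(k^{-10})$.

Take any spacing of $I_k$, and let $\bar x$ be its midpoint. Use $(\tilde x_j-\tilde x_i)(\tilde x_j-\tilde x_{i+1})\le(\tilde x_j-\bar x)^2$, pair the labels $l$ and $1-l$, and apply $a^{-2}+b^{-2}\ge8(a+b)^{-2}$. On $\Omega$, for large $k$,

$$\frac\beta2\sum_{j\in I_K\setminus I_k}\frac1{(\tilde x_j-\tilde x_i)(\tilde x_j-\tilde x_{i+1})}\ge\sum_{l=k+1}^K\frac{4\beta}{(\tilde x_l-\tilde x_{1-l})^2}\ge\kappa .$$

So the compression by the outer levels outweighs the added drift $\kappa\tilde y_i$ throughout $I_k$. Lemma 1(a) gives $\tilde y_0(t)\le S_k$ on $\Omega$. By the Cauchy–Schwarz inequality on $\Omega^c$,

$$0\le\mathbb E|S_k-\tilde y_0(t)|\le m_k-\mathbb E\tilde y_0(t)+O(k^{-5}).$$

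Lemma 2 gives

$$\mathbb E\tilde y_0(t)=e^{\kappa t}\big(1+O(k^{-3/2})\big)=1+\beta t/k+O(k^{-4/3}).$$

With Eq. (D3), this proves both Eq. (2.5) and $\mathbb E|S_k-\tilde y_0(t)|=O(k^{-4/3})$.

The law of $e^{-\kappa t}\tilde y_0(t)$ is within $O(k^{-3/2})$ of $\mu_{\sqrt{\tau(t)}}$, and $\tau(t)=t-\beta t^2/k+O(k^{-4/3})$. By Eq. (A7),

$$d\big(\mu^k_\lambda,\ \mu_{\lambda-\beta\lambda^3/2k}\big)=O(k^{-4/3}).\tag{D4}$$

Taking $\lambda=\lambda_k$ and using Eq. (A7) once more gives Eq. (2.6).

Finally, $\mu_\Lambda$ tends to the law of $g_0$ as $\Lambda\to0$, and to the different law $\mu_\infty$ as $\Lambda\to\infty$. So $\int F\,d\mu_\Lambda$ is nonconstant for some 1-Lipschitz $F$. By Eq. (A7) it is locally Lipschitz in $\Lambda$, and hence has a nonzero derivative on a set of positive measure. On this set, Eq. (D4) gives the last assertion of the theorem. ∎

## Appendix E: Analysis of weak coupling

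We prove Theorem 3. Let $t=\lambda^2\le1$ and $\Delta=S_1-S$. By Eq. (C4), $0\le\Delta\le\int_0^tb\,du$. By Lemma 4 and Eq. (C5), the drifts of $y_i$ and $\bar y_i$ have $L^{3/2}$ norm $O(u^{-1/6})$. Their time integrals, and $\Delta$, therefore have norm $O(\lambda^{5/3})$.

In particular, $\mathbb P(g_i-y_i(u)>\lambda^{1/2}/2)\le C\lambda^{7/4}$ for $u\le t$. Hölder's inequality gives, for $a\ge\lambda^{1/2}$,

$$\mathbb E\Big[\int_0^t\frac{\mathbf 1(y_i<a/2)}{y_i}\,du\,;\ g_i>a\Big]\le C\lambda^{9/4}.\tag{E1}$$

### 1. Uniform convergence

Lemma 5 applies to $S$ and $S_1$ with $\gamma=0$. If $S\le s<S_1$, then one of the following events occurs.

1. $s<S_1\le s+\lambda^{9/8}$. This has probability $O(\lambda^{9/8})$, since the density is bounded.
2. $\Delta+|S_1-g_0|>\lambda^{7/8}$. This has probability $O(\lambda^{19/16})$, by Markov's inequality and a Gaussian tail bound.
3. $|g_0-s|\le\lambda^{7/8}$ and $\min(g_1,g_{-1})\le\lambda^{1/2}$. This has probability $O(\lambda^{11/8})$, by independence.
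4. $\Delta>\lambda^{9/8}$ and $\min(g_1,g_{-1})>\lambda^{1/2}$.

In the last case we use Eq. (C5). The terms $1/y_{\pm1}$ contribute only $O(\lambda^{3/2})$ to $\Delta$ while $y_{\pm1}\ge\lambda^{1/2}/2$. For the rest, Eq. (E1) and the bound on $b'$ give probability $O(\lambda^{9/8}+\lambda^{21/16})$.

Moreover, $m_1-1=O(\lambda^{5/3})$. Hence $\mathbb P(s<S_1\le m_1s)=O(\lambda^{7/6})$, by the density bound for $s\le\lambda^{-1/2}$ and the exponential tail beyond.

The distribution functions of $S$ and $S_1/m_1$ thus differ by $O(\lambda^{9/8})$. Average the densities over an interval of length $\epsilon\lambda$. Lemma 5 gives

$$\sup_s|P_\lambda-P^1_\lambda|\le C\epsilon^{1/6}+C\lambda^{1/8}/\epsilon .$$

Letting $\lambda\to0$ and then $\epsilon\to0$ proves Eq. (3.1).

### 2. The leading error

The variable $\bar y_0(u)$ has the law of $|g_0e+\sqrt{2u}\,Z|$, where $e$ is a unit vector and $Z$ is standard Gaussian in $\mathbb R^{\beta+1}$. Given $g_0$, the mean of its reciprocal is $O(u^{-1/2})$. For $g_0\ge\sqrt u$ it equals $g_0^{-1}(1+O(\sqrt u/g_0))$. Therefore

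$$m_1-1=\beta\int_0^t\mathbb E\bar y_0^{-1}\,du=\beta\lambda^2\ln(1/\lambda)+O(\lambda^2).\tag{E2}$$

Keeping only $j=\pm1$ in Eq. (C4) gives

$$\Delta\ge\int_0^t\Big[\frac\beta2\Big(\frac1{\bar y_1}+\frac1{\bar y_{-1}}\Big)-\frac{2\beta}{y_0}\Big]du .$$

The processes $\bar y_{\pm1}$ are independent of $g_0$. By Eq. (E1), for fixed $a>0$ and all Borel sets $J\subset(a,\infty)$,

$$\mathbb E[\Delta;g_0\in J]\ge(m_1-1)\,\mathbb P(g_0\in J)-C_a\lambda^2 .$$

Since $\mathbb E\Delta=m_1-1\gg\lambda^2$, the probability measure $\mathbb E[\Delta;g_0\in\cdot\,]/(m_1-1)$ converges in total variation to the exponential law.

Replacing $F(S_1)-F(S)$ by $F'(g_0)\Delta$ changes the mean by at most

$$C\|\Delta\|_{3/2}\,\|\min(1,\Delta+|S_1-g_0|)\|_3=O(\lambda^{5/2}).$$

Hence

$$\mathbb E[F(S_1)-F(S)]=(m_1-1)\,[\mathbb EF'(g_0)+o(1)].$$

On the other hand, $S_1\to g_0$ in $L^2$, so

$$\mathbb E[F(S_1)-F(S_1/m_1)]=(m_1-1)\,[\mathbb E\,g_0F'(g_0)+o(1)].$$

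Subtracting and using Eq. (E2) proves Eq. (3.2). ∎

## Appendix F: Analysis of strong coupling

### 1. The surmise

For $\beta=2$, $S_1/(\sqrt2\lambda)$ has the law of $|Z+\epsilon g_0e|$. Here $\epsilon=1/(\sqrt2\lambda)$, and $e$ is a uniform unit vector in $\mathbb R^3$. The vector $g_0e$ has the same first three moments as a centered isotropic Gaussian vector $Z'$.

For 1-Lipschitz $F$, the function $v\mapsto\mathbb EF(|Z+v|)$ has bounded fourth derivatives. Replacing $g_0e$ by $Z'$ therefore costs $O(\epsilon^4)$ in the distance $d$. The result is distributed as a multiple of $|Z|$, which after normalization is Wigner's law. This proves Eq. (3.4).

### 2. Large matrices

Put $t=\Lambda^2$, and take the unperturbed levels $a_j$ independent and uniform on $[-N/2,N/2]$. Within the window, the energies $E$ for which $[E,E+s]$ is empty have total measure $\sum_i(x_{i+1}-x_i-s)_+$. By Theorem 1(a) and (U2), $E_\Lambda(s)$ is thus the limit of the gap probability averaged over $|E|\le N^{3/4}$.

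Move such an $E$ to the origin. The estimates below are uniform in $E$, for large $t$ and $N\ge N_0(t)$. The symbol $\tilde O$ allows factors $t^{C\varepsilon}$, with $\varepsilon$ arbitrarily small.

Given the $a_j$, the levels form a determinantal process with the kernel of Brézin, Hikami and Johansson [18],

$$K(x,y)=\frac{e^{(y^2-x^2)/2t}}{(2\pi i)^2t}\oint dz\int dw\,\frac{e^{f(w)-f(z)+(xz-yw)/t}}{w-z}.$$

Here $f(z)=z^2/2t+\sum_j\ln(z-a_j)$. The $z$ contour encircles the $a_j$, and $w$ runs up a vertical line disjoint from it. Integration by parts with $\partial_z+\partial_w$ removes the pole:

$$(x-y)K(x,y)=\frac{e^{(y^2-x^2)/2t}}{4\pi^2}\oint dz\int dw\;Q\,e^{f(w)-f(z)+(xz-yw)/t},\tag{F1}$$

$$Q=\frac{f'(w)-f'(z)}{w-z}=\frac1t-\sum_j\frac1{(w-a_j)(z-a_j)} .$$

We evaluate this for $x,y$ in a fixed complex disc.

*The saddle point.* Let $m(z)=\sum_j(z-a_j)^{-1}$ and $\xi=m+i\pi$. For $\operatorname{Im}z\ge t/2$, $\mathbb Em$ is $O(\ln|z|)$ and tends locally uniformly to $-i\pi$ as $N\to\infty$. Rosenthal's inequality gives $\|m-\mathbb Em\|_p\le C_pt^{-1/2}$ there.

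By Cauchy's formula and a union bound over discs, outside an event of probability $O(t^{-2})$ we have $|m-\mathbb Em|\le t^{-1/2}|z|^\varepsilon$ on the strip $t\le\operatorname{Im}z\le6t$. We discard that event. Then

$$\xi^{(n)}(z)=\tilde O(t^{-n-1/2})\quad\text{for }2t\le\operatorname{Im}z\le5t,\ |\operatorname{Re}z|\le t^2 .$$

The equation $f'(z)=0$ reads $z=i\pi t-t\xi(z)$. By contraction it has a solution $z_c$ near $i\pi t$. Write $\operatorname{Im}z_c=\pi\nu t$. With $\xi,\xi'$ evaluated at $i\pi t$,

$$\nu=1-\pi^{-1}\operatorname{Im}(\xi-t\xi\xi')+\tilde O(t^{-3/2}).$$

As $N\to\infty$, the means of $\xi$, $\xi^2$ and $\xi\xi'$ vanish, while $\mathbb E|\xi|^2\to\int|i\pi t-a|^{-2}da=1/t$. By Cauchy–Schwarz, the discarded event is negligible in

$$\mathbb E(\nu-1)=\tilde O(t^{-3/2}),\qquad\mathbb E(\nu-1)^2=\frac1{2\pi^2t}+\tilde O(t^{-3/2}).\tag{F2}$$

*The contours.* Move $z$ to the horizontal lines through $z_c,\bar z_c$, and $w$ to the vertical line through them.

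On the upper horizontal line, $\operatorname{Re}f''\ge1/2t$ for $|\operatorname{Re}z|\le t^2$, and $|m|\le|\operatorname{Re}z|/2t$ beyond. Hence $\operatorname{Re}[f(z)-f(z_c)]\ge c|z-z_c|^2/t$.

On the vertical line, $\operatorname{Re}f$ is a concave function of $(\operatorname{Im}w)^2$, maximal at the saddles. It has dropped by $ct^{2\varepsilon}$ at distance $t^{1/2+\varepsilon}$ from them.

For $|\operatorname{Im}w|\ge1$, $Q$ is polynomially bounded in $t$ and $|z|$. This follows from Cauchy–Schwarz, $|w-a_j|\ge c|z_c-a_j|/t$, and $\sum_j|z-a_j|^{-2}=|\operatorname{Im}m/\operatorname{Im}z|$. The part $|\operatorname{Im}w|<1$ obeys the bound obtained at $|\operatorname{Im}w|=1$, because each $\prod_{l\ne j}|w-a_l|$ increases with $|\operatorname{Im}w|$.

Up to errors smaller than any power of $t$, we may thus keep only points within $t^{1/2+\varepsilon}$ of the saddles.

*Equal saddles.* Put $z=z_c+\zeta$, $w=z_c+i\omega$ and $f''(z_c)=(1+\delta)/t$, where $\delta=\tilde O(t^{-1/2})$. With $f$ replaced by its quadratic Taylor polynomial, Eq. (F1) gives

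$$(2\pi i)^{-1}e^{(x-y)z_c/t}\,[1+O(|\delta|/t)].$$

The terms linear in $f'''(z_c)$ have relative size $\tilde O(t^{-1})$ and are odd in $(\zeta,\omega)$. Since $e^{(x\zeta-iy\omega)/t}=1+\tilde O(t^{-1/2})$, they contribute $\tilde O(t^{-3/2})$. So do all higher terms. The lower saddle gives the same expression with $\bar z_c$ and the opposite sign.

*Opposite saddles.* Now put $w=\bar z_c+i\omega$ and $D=\bar z_c-z_c$. Then

$$Q=\frac{(1+\bar\delta)i\omega-(1+\delta)\zeta}{tD}-\frac{(i\omega-\zeta)^2}{tD^2}+\tilde O(t^{-5/2}).$$

The integration area is $\tilde O(t)$ and $Q=\tilde O(t^{-3/2})$, so cubic terms in the exponent cost $\tilde O(t^{-3/2})$. Under the Gaussian weights the first numerator has mean $y-x$. The second has mean $\tilde O(t^{1/2})$, because the second moments of $\zeta$ and $i\omega$ cancel to leading order. The contribution is therefore

$$c_+t^{-1}(x-y)\,e^{(xz_c-y\bar z_c)/t}+\tilde O(t^{-3/2}),$$

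with $c_+=O(1)$ independent of $x,y$. The remaining pair of saddles is analogous.

*The gap probability.* The total error is analytic in $x$ and vanishes at $x=y$. By the maximum principle we may divide by $x-y$. After removing the factor $e^{(x-y)\operatorname{Re}z_c/t}$, which does not affect determinants,

$$K(x,y)=\frac{\sin\pi\nu(x-y)}{\pi(x-y)}+\frac1t\sum_\pm c_\pm e^{\pm i\pi\nu(x+y)}+\tilde O(t^{-3/2}).$$

Expand the Fredholm determinant on $[v,v+s]$ around the sine kernel, controlling the remainder by Hadamard's inequality. The leading term is $E_\infty(\nu s)$. By translation invariance, the terms of order $1/t$ are proportional to $e^{\pm2\pi i\nu v}$. Their average over $0\le v\le1$ is $O(|\nu-1|/t)=\tilde O(t^{-3/2})$.

This extra average does not change the limit of the average over $E$. Expanding $E_\infty(\nu s)$ to second order in $\nu-1$ and using Eq. (F2) gives Eq. (3.3). ∎
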